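# Generalized Nonparametric Deconvolution with Vanishing Characteristic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, up to location, the densities of $K$ independent factors from $L$ linear measurements. The loadings are known and satisfy the rank condition of Bonhomme and Robin (2010), the densities are bounded, and a rough scale for the data is known. No moment is required, and every factor characteristic function may vanish on a small fixed fraction of the frequencies. We bound the uniform and $L^2$ errors of a recursive estimator by lower quantiles of the moduli of the characteristic functions, in place of their minima. In the ordinary smooth case of Bonhomme and Robin, the exponent of the uniform rate is more than tripled. We also find the exact minimax $L^2$ rate over ordinary smooth classes that allow such zeros, when all decay exponents exceed one and that of the target is also an upper bound. For the uniform norm, a gap remains between our upper and lower bounds.

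**JEL codes:** C13, C14.

**Keywords:** Factor models, deconvolution, zeros of characteristic functions, minimax rates.

## 1 Introduction

Let $\mathbf Y=\mathbf{AX}$, where $\mathbf Y$ collects $L$ measurements, $\mathbf X$ collects $K$ independent unobserved factors, and $\mathbf A$ is known. We ask how fast the density $f_k$ of one factor can be learned from $N$ copies of $\mathbf Y$, when all factor distributions are unknown and their characteristic functions (c.f.'s) $\varphi_1,\dots,\varphi_K$ may have zeros.

Building on Székely and Rao (2000), Bonhomme and Robin (2010, BR hereafter) estimate up to $L(L+1)/2$ densities in this model. Their main result is Theorem 2 in the October 2008 version, whose numbering we follow. It bounds the uniform error by a bias term plus a term of order
$$\frac{T^3}{g(T)^3}\,\frac{\ln N}{\sqrt N},$$
where $T$ is a frequency cutoff and $g$ is a pointwise lower bound on the joint c.f. of the factors. If $g(T)=T^{-\beta}$ and $|\varphi_k(\tau)|\le|\tau|^{-\alpha}$, the rate is $N^{-(\alpha-1)/(4+6\beta+2\alpha)}$ up to a logarithm. The theorem needs exponential moments and c.f.'s without real zeros, so it excludes heavy tails as well as uniform and triangular factors. BR leave optimal rates open.

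Later improvements concern the two-measurement model of Kotlarski (1967) and Li and Vuong (1998). Comte and Kappus (2015), Kurisu and Otsu (2022) and Chen and Zhang (2022) obtain faster rates under fewer moments, still without zeros. When zeros are allowed, Evdokimov and White (2012) prove identification and Neumann (2007) proves consistency. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow arbitrary zeros when the signal has light tails, and obtain logarithmic rates. Polynomial rates in the presence of zeros are available when the error distribution is given (e.g., Belomestny and Goldenshluger, 2021).

We remove both the moment condition and the absence of zeros in the general model. We keep BR's rank condition, and assume bounded densities and a known rough scale. The lower bound on $|\varphi_j|$ need only hold outside a fraction $\delta$ of each interval $[0,T]$, where $\delta>0$ is small and depends on $\mathbf A$. The results, which hold up to location, are as follows.

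1. Theorem 2 bounds the uniform and $L^2$ errors for any rate of decay of the c.f.'s. The estimator does not need to know this decay or the position of the zeros. In BR's ordinary smooth case, the denominator $4+6\beta+2\alpha$ becomes $2\beta-L+1$.
2. Polynomial rates need no assumed lower bound on any c.f. It is enough that the target has some smoothness and that each factor has a finite endpoint with polynomial mass near it (Corollary 4).
3. Theorem 3 gives the exact minimax $L^2$ rate over ordinary smooth classes with zeros, when all exponents exceed one and that of the target is also an upper bound. Over these classes, knowing the other $K-1$ distributions would not improve the rate.

Two limits should be noted. The uniform rate is not shown to be optimal. Also, the lower bound uses c.f.'s that are negligible on long intervals, so faster rates are possible on subclasses without zeros (see Section 5.3).

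The estimator moves outward from low frequencies, as in the frequency marching of Barnett et al. (2017). It avoids zeros by averaging over the frequencies of $\mathbf Y$ that correspond to one frequency of the target. Meister and Neumann (2010) use replicated measurements against zeros in a similar way. To stop errors from compounding, each step solves the normal equations of an additive model (Buja, Hastie and Tibshirani, 1989). We analyze these by a Hermite expansion, as do Guo and Zhang (2019).

Section 2 sets out the model. Section 3 studies the identifying restrictions, and Section 4 turns them into an estimator. Section 5 contains the rates, and Section 6 concludes. Proofs are in the appendix.

## 2 Model and assumptions

### 2.1 Model

Let $\mathbf A_j$ be the $j$th column of $\mathbf A$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set.

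**Assumption 1.** *We observe $N$ independent copies of $\mathbf Y=\mathbf{AX}$, where $\mathbf A$ is a known $L\times K$ matrix of rank $L\ge2$. The factors $X_j$ are independent, with densities $f_j\le B$.*

**Remark 1.** If $\mathbf{Ac}=0$, then $\mathbf X$ and $\mathbf X-\mathbf c$ generate the same data. BR remove this ambiguity by setting means to zero. Here means may not exist, so we estimate the factors up to such a shift. Corollary 3 restores their normalization.

### 2.2 Assumptions

**Assumption 2.** *The matrices $\mathbf A_j\mathbf A_j^{\mathrm T}$, $j=1,\dots,K$, are linearly independent.*

**Assumption 3.** *$|\varphi_{\mathbf Y}(\mathbf t)-1|\le1/2$ for $|\mathbf t|\le1$.*

Assumption 2 is BR's rank condition. Assumption 3 is a choice of units: it holds as soon as $\Pr(|\mathbf Y|>1/4)\le1/8$.

**Definition 1.** *A nonincreasing function $g_j:(0,\infty)\to[0,1]$ is a $\delta$-floor for $\varphi_j$ if*
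$$\big|\{\tau\in[0,T]:|\varphi_j(\tau)|<g_j(T)\}\big|\le\delta T\quad\text{for all }T>0.$$

The minimum of $|\varphi_j|$ over $[0,T]$ is always a floor. For a sum of $\beta$ independent uniform variables this minimum is eventually zero, but $c(1+T)^{-\beta}$ is a $\delta$-floor for small $c=c(\delta)>0$.

Projecting the data can remove some factors. Fix the target $k$. Let $V$ be the orthogonal complement of the span of a (possibly empty) set of columns, and let $\mathbf A_j^V$ be the projection of $\mathbf A_j$ on $V$. Call factor $j$ *active* if $\mathbf A_j^V\ne0$.

**Definition 2.** *$V$ is admissible if $k$ is active and no other active $\mathbf A_j^V$ is proportional to $\mathbf A_k^V$.*

The family $\mathcal V$ of admissible subspaces is finite and contains $\mathbb R^L$. For $V\in\mathcal V$ put
$$d_V=\dim V,\qquad b_j=|\mathbf A_j^V|/|\mathbf A_k^V|,\qquad\Gamma_V(T)=\prod_{j\text{ active}}g_j(b_jT).$$
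When $g_j(T)=c(1+T)^{-\beta_j}$, the rates depend on
$$D=\min_{V\in\mathcal V}\Big\{2\sum_{j\text{ active}}\beta_j-d_V+1\Big\}.\tag{1}$$

### 2.3 Examples

**Example 1: Measurement error.** Let $Y_1=X+U_1$ and $Y_2=X+U_2$. Only $\mathbb R^2$ is admissible, and $D=2(\beta_X+\beta_{U_1}+\beta_{U_2})-1$.

**Example 2: Earnings dynamics.** Let $Y_t=X_t+U_t-U_{t-1}$ for $t=1,\dots,L$, with $U_0=U_L=0$. For the target $X_t$, $3\le t\le L-2$, the projection on $(Y_{t-1},Y_t,Y_{t+1})$ is admissible. With common exponents $\beta_X$ and $\beta_U$, this gives $D\le6\beta_X+8\beta_U-2$, whatever the length of the panel.

## 3 Identification of factor distributions

### 3.1 Notation

Fix $V\in\mathcal V$ and write $d=d_V$. Let $\mathbf Y^V$ be the projection of $\mathbf Y$ on $V$, divided by $|\mathbf A_k^V|$. Grouping the active factors whose projected columns are proportional gives the *reduced model*
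$$\mathbf Y^V=\sum_j\mathbf u_jX_j^V,\qquad\varphi_{\mathbf Y^V}(\mathbf t)=\prod_j\varphi_j^V(\mathbf u_j\cdot\mathbf t).$$
It has $J\le K$ independent factors, each a sum of terms $\pm b_iX_i$. The unit vectors $\mathbf u_j$ span $V$, and no two are proportional. By admissibility, $X_k$ is itself one of these factors, and we keep the label $k$ for it.

Let $G^{(n)}=[(\mathbf u_i\cdot\mathbf u_j)^n]_{i,j}$ for $n\ge0$. Let $m=m_V$ be the least integer $m\ge0$ such that $G^{(n)}$ is nonsingular for all $n>m$.

The following constants are taken over all targets and all admissible subspaces. Let $\rho<1$ be the largest $|\mathbf u_i\cdot\mathbf u_j|$ with $i\ne j$. Let $\lambda$ be the infimum of the positive eigenvalues of the matrices $G^{(n)}$. Since $G^{(n)}$ tends to the identity, $0<\lambda\le1$. Set
$$\eta=\frac{1-\rho}2,\quad\theta=\frac\lambda{4K},\quad M=\frac1\eta\sqrt{\frac{2K}\theta},\quad\delta_1=\frac{\theta\sqrt\eta}{4KM},\quad\delta=\frac{\delta_1}K.\tag{2}$$
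In particular $\delta_1\le\eta/10$. From now on, "floor" means $\delta$-floor for this $\delta$, which we have not tried to optimize.

In the lemmas and in Theorems 1 and 2, $C$ and $c$ denote positive constants that depend only on $\mathbf A$, and $C_B$ may also depend on $B$. Elsewhere constants may depend on the class of distributions. We write $\|h\|_{r,T}=\big(\frac1{2T}\int_{-T}^T|h|^r\big)^{1/r}$.

### 3.2 Identifying restrictions

Take $T>0$ and sets $E_j\subset[-T,T]$ with $|[-T,T]\setminus E_j|\le4\delta_1T$. Put $T^+=(1+\eta)T$. Let $\mathbf t$ be a centered normal vector in $V$ with covariance $(T/M)^2I$, and let $\nu$ be the common law of the $\mathbf u_j\cdot\mathbf t$. For $|\tau|\le T^+$, let $\langle\cdot\rangle_{j,\tau}$ be the expectation over $\mathbf t$ given that
$$\mathbf u_j\cdot\mathbf t=\tau\quad\text{and}\quad\mathbf u_i\cdot\mathbf t\in E_i\text{ for all }i\ne j.$$
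If each $\varphi_i^V$ has no zero in $E_i$, then
$$\varphi_j^V(\tau)=\Big\langle\frac{\varphi_{\mathbf Y^V}(\mathbf t)}{\prod_{i\ne j}\varphi_i^V(\mathbf u_i\cdot\mathbf t)}\Big\rangle_{j,\tau},\qquad|\tau|\le T^+.\tag{3}$$
So knowing the c.f.'s on most of $[-T,T]$ determines them on all of $[-T^+,T^+]$.

Relative errors $h_i$ in the denominator of (3) are transmitted, to first order, by the operator
$$(\mathcal Kh)_j(\tau)=\sum_{i\ne j}\langle h_i(\mathbf u_i\cdot\mathbf t)\rangle_{j,\tau}.$$
Here $h$ belongs to $H=\bigoplus_jL^2(E_j,\nu)$, with $h_j$ extended by zero outside $E_j$. Let $\mathcal P$ be the space of tuples of complex polynomials such that $\sum_jP_j(\mathbf u_j\cdot\mathbf t)\equiv0$. By restriction, $\mathcal P$ is a subspace of $H$. Let $\Pi$ be the orthogonal projection on it.

**Lemma 1.** *Let Assumption 2 hold.*

*(a) Elements of $\mathcal P$ have degree at most $m$. Moreover $m\le J-d$, and $m\le1$ if $V=\mathbb R^L$.*

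*(b) Let $|\tau|\le T^+$. Given $\mathbf u_j\cdot\mathbf t=\tau$, the event $\{\mathbf u_i\cdot\mathbf t\in E_i\text{ for all }i\ne j\}$ has probability $w_j(\tau)\ge1-\theta$. For $i\ne j$ and $r\ge1$, $\langle|h_i(\mathbf u_i\cdot\mathbf t)|^r\rangle_{j,\tau}\le C\|h_i\|_{r,T}^r$. Hence $|(\mathcal Kh)_j(\tau)|\le C\|h\|_H$.*

*(c) For $P\in\mathcal P$, $\mathcal KP=-P$ on $[-T^+,T^+]$, and $\sup_{|\tau|\le S}|P_j(\tau)|\le C(S/T)^m\|P\|_H$ for all $S\ge T$.*

*(d) The Moore–Penrose inverse $\mathcal R$ of $I+\mathcal K$ on $H$ satisfies $\|\mathcal R\|\le4/\lambda$ and $\mathcal R(I+\mathcal K)=I-\Pi$.*

None of these bounds depends on $T$ or on the shape of the sets $E_j$.

## 4 Estimation

### 4.1 Characteristic functions

The estimator has stages $\ell=0,\dots,\bar\ell$, with radii $T_\ell=T_0(1+\eta)^\ell$. Stage $\ell$ uses its own block of $n_\ell$ observations and a noise level $s_\ell$. Put
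$$v_\ell=(n_\ell T_\ell^{d-1})^{-1/2}+n_\ell^{-1}.$$
Unless stated otherwise, $\bar\ell$ is the first index with $T_{\bar\ell}\ge N$, and
$$n_\ell=\lfloor N/(\bar\ell+1)\rfloor,\qquad s_\ell=(\ln N)^2v_\ell.\tag{4}$$

**Starting values.** Take $V=\mathbb R^L$. Fix $T_*>0$ such that the polytope $\{\mathbf t:\max_j|\mathbf u_j\cdot\mathbf t|\le T_*\}$ lies in the ball of radius $|\mathbf A_k|$. Use Section 3.2 with $T=T_*$ and $E_j=[-T_*,T_*]$.

Project the empirical c.f. of $\mathbf Y^V$ in block 0 on the disc $|z-1|\le1/2$, and let $\widehat\kappa$ be its principal logarithm. Define
$$Z_j(\tau)=\langle\widehat\kappa\rangle_{j,\tau},\qquad U=Z-\mathcal K\mathcal RZ,$$
$$\widehat\kappa_j(\tau)=\tfrac12\Big[U_j(\tau)-U_j(0)+\overline{U_j(-\tau)-U_j(0)}\Big].$$
Replace the real part of $\widehat\kappa_j$ by its minimum with zero, and exponentiate. After rescaling, this estimates each $\varphi_j$ near the origin.

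Products of these estimates give starting values $\psi_j$ for the c.f.'s $\varphi_j^V$ of every reduced model. Choose $T_0\le1$, depending only on $\mathbf A$, so that they are all defined on $[-T_0,T_0]$.

**Recursion.** Run the following for each $V\in\mathcal V$, with $q_{j,-1}=1$. Stage $\ell$ begins with functions $\psi_j$ on $[-T_\ell,T_\ell]$.

1. Let $q_{j,\ell}$ be the largest $q\le q_{j,\ell-1}$ such that $|\{|\tau|\le T_\ell:|\psi_j(\tau)|<q\}|\le4\delta_1T_\ell$. Put
$$\sigma_\ell=\frac{s_\ell}{\prod_jq_{j,\ell}},\qquad\widehat e_\ell=\sum_{l\le\ell}(T_\ell/T_l)^m\sigma_l.$$
2. If $\widehat e_\ell>c_0$, stop. Otherwise stage $\ell$ is *accepted*. The constant $c_0\in(0,1)$ depends only on $\mathbf A$ and is fixed in Appendix C.
3. If $\ell<\bar\ell$, use Section 3.2 with $T=T_\ell$ and $E_j=\{|\psi_j|\ge q_{j,\ell}\}$. With $\widehat\varphi_{\mathbf Y^V}$ the empirical c.f. in block $\ell+1$, compute
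$$F_j(\tau)=\Big\langle\frac{\widehat\varphi_{\mathbf Y^V}(\mathbf t)}{\prod_{i\ne j}\psi_i(\mathbf u_i\cdot\mathbf t)}\Big\rangle_{j,\tau},\qquad\widehat h=\mathcal R\big[(F_j/\psi_j-1)_j\big].$$
Stage $\ell+1$ begins with the functions $\psi_j^+=F_j\cdot\big(1-(\mathcal K\widehat h)_j\big)$.

Let $\mathcal B_0=[-T_0,T_0]$ and $\mathcal B_\ell=\{T_{\ell-1}<|\tau|\le T_\ell\}$. Among the $V$ for which stage $\ell$ is accepted, take one with the smallest $\widehat e_\ell$, and let $\widehat\varphi_k$ on $\mathcal B_\ell$ be its stage-$\ell$ function $\psi_k$. If there is no such $V$, or if $|\tau|>T_{\bar\ell}$, put $\widehat\varphi_k(\tau)=0$.

### 4.2 Density functions

The density estimator is
$$\widehat f_k(x)=\frac1{2\pi}\operatorname{Re}\int e^{-\mathrm i\tau x}\,\widehat\varphi_k(\tau)\,d\tau.$$
The stopping rule plays the role of a bandwidth.

## 5 Asymptotic theory

### 5.1 Characteristic functions

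Let $\zeta_{j,\ell}$ be the sampling error in the function $F_j$ computed from block $\ell\ge1$. It is obtained by putting $\widehat\varphi_{\mathbf Y^V}-\varphi_{\mathbf Y^V}$ in the numerator of $F_j$. We shall need the inequalities
$$\|\psi_j-\varphi_j^V\|_{K,T_0}\le s_0\ \text{ at stage }0,\qquad\|\zeta_{j,\ell}\|_{K,T_\ell}\le\frac{s_\ell}{\prod_{i\ne j}q_{i,\ell-1}}.\tag{5}$$
The second is required only when stage $\ell-1$ is accepted.

**Lemma 2.** *Let Assumptions 1–3 hold. There is a nonrandom $\mathbf c$, independent of $N$ and with $\mathbf{Ac}=0$, such that the following holds once $\mathbf X$ is replaced by $\mathbf X-\mathbf c$. For any $V,j,\ell$ and $x\ge K$, if $s_\ell\ge C_Bxv_\ell$, the corresponding inequality in (5) fails with probability at most $e^{-x}$.*

We adopt this location for $\mathbf X$, except in Corollary 3. It changes neither $\mathbf Y$ nor the moduli $|\varphi_j|$. The next lemma is deterministic, and applies to any starting values.

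**Lemma 3.** *Suppose that (5) holds and that $4^{-L}\le s_{\ell+1}/s_\ell\le4^L$ for all $\ell$. For any floors $g_j$, put $e_{V,\ell}=\sum_{l\le\ell}(T_\ell/T_l)^{m_V}s_l/\Gamma_V(T_l)$. Then, for $r=1,2$ and $\ell\le\bar\ell$,*
$$\int_{\mathcal B_\ell}|\widehat\varphi_k-\varphi_k|^r\le C\min\Big\{1,\min_{V\in\mathcal V}e_{V,\ell}\Big\}^r\int_{\mathcal B_\ell}|\varphi_k|^r.$$
*If the recursion is run for a single $V$, the same holds with $\mathcal V=\{V\}$.*

Let $\varepsilon_N=(\ln N)^4/\sqrt N$. For $T_0\le T\le N$ define
$$e_V(T)=\varepsilon_N\sup_{T_0\le S\le T}\Big(\frac TS\Big)^{m_V}\,\frac{S^{-(d_V-1)/2}+N^{-1/2}}{\Gamma_V(S)},$$
and put $e_V(T)=\infty$ for $T>N$. The relative error at frequency $\tau$ is measured by
$$\omega_N(\tau)=\min\Big\{1,\ \min_{V\in\mathcal V}e_V\big(T_0+(1+\eta)|\tau|\big)\Big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $N\ge N_0(\mathbf A,B)$. With probability at least $1-N^{-2}$, for all floors $g_1,\dots,g_K$ and for $r=1,2$,*
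$$\int|\widehat\varphi_k-\varphi_k|^r\le C\int\omega_N^r\,|\varphi_k|^r.$$

### 5.2 Density functions

**Theorem 2.** *Let Assumptions 1–3 hold, let $N\ge N_0(\mathbf A,B)$, and locate $\mathbf X$ as in Lemma 2. With probability at least $1-N^{-2}$, for all floors $g_1,\dots,g_K$,*
$$\sup_x|\widehat f_k(x)-f_k(x)|\le C\int\omega_N|\varphi_k|,\qquad\int(\widehat f_k-f_k)^2\le C\int\omega_N^2|\varphi_k|^2.$$

The first bound is finite when $\varphi_k$ is integrable, and then refers to the continuous version of $f_k$.

To compare with BR, take $V=\mathbb R^L$, so that $m_V\le1$. Then $e_V(T)\le C\varepsilon_NT/\Gamma_V(T)$ for $T\le N$. Up to logarithms and a constant rescaling of the argument of $g$, their factor $T^3/g(T)^3$ is thus replaced by at most $T/g(T)$, and $g$ need only be a product of floors.

**Special cases.** Assumptions 1–3 are maintained in the four corollaries, whose conclusions hold almost surely.

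**Corollary 1.** *If the real zeros of every $\varphi_j$ form a null set, then $\|\widehat f_k-f_k\|_2\to0$. If in addition $\varphi_k$ is integrable, the convergence is uniform.*

**Corollary 2.** *Suppose that the $c(1+T)^{-\beta_j}$ are floors, with all $\beta_j\ge1$, and that $|\varphi_k(\tau)|\le C(1+|\tau|)^{-\alpha}$ with $1/2<\alpha\le\beta_k$. Then $\|\widehat f_k-f_k\|_2=O\big(\varepsilon_N^{(2\alpha-1)/D}\big)$. If $\alpha>1$, then also*
$$\sup_x|\widehat f_k(x)-f_k(x)|=O\big(\varepsilon_N^{2(\alpha-1)/D}\big).$$

**Corollary 3.** *Suppose that the hypotheses of BR's Theorem 2 hold: zero means, their exponential moment condition, and integrable c.f.'s without real zeros. Suppose that $\prod_j|\varphi_j(\tau_j)|\ge(\max_j|\tau_j|)^{-\beta}$ when the maximum is large, and that $|\varphi_k(\tau)|\le|\tau|^{-\alpha}$ with $\alpha>1$. Take BR's estimator on block 0, with their preferred directions, as the starting value. Then, with no shift,*
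$$\sup_x|\widehat f_k(x)-f_k(x)|=O\big(\varepsilon_N^{2(\alpha-1)/(2\beta-L+1)}\big).$$

Since $4+6\beta+2\alpha>3(2\beta-L+1)$, the exponent of $N$ is more than three times that of BR.

**Corollary 4.** *Suppose that each $X_j$ lies almost surely on one side of a point $a_j$, and that $\Pr(|X_j-a_j|\le y)\ge cy^{p_j}$ for $0<y\le1$. Define $D$ by (1) with $\beta_j=\pi p_j/\delta$. If $|\tau|^\gamma\varphi_k(\tau)$ is square integrable for some $\gamma>0$, then*
$$\|\widehat f_k-f_k\|_2=O\big(\varepsilon_N^{\min\{1,2\gamma/D\}}\big).$$
*If $|\tau|^\gamma\varphi_k(\tau)$ is integrable, the same rate holds uniformly.*

The exponent in Corollary 4 is small. Its interest is that the rate is polynomial although nothing is assumed about the zeros, or about the other tail of each factor.

### 5.3 Optimal rates

Fix $\beta_1,\dots,\beta_K>1$. Let $\mathcal F$ be the class of factor distributions such that Assumptions 1–3 hold, each $c_*(1+T)^{-\beta_j}$ is a floor for $\varphi_j$, and $|\varphi_k(\tau)|\le C_*(1+|\tau|)^{-\beta_k}$. Consider the losses
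$$\Delta_r=\inf_{a\in\mathbb R}\big\|\widehat\varphi_k-e^{-\mathrm ia\tau}\varphi_k\big\|_r\quad(r=1,2),\qquad\Delta_\infty=\inf_{a\in\mathbb R}\sup_x|\widehat f_k(x)-f_k(x+a)|.$$
By Plancherel's identity, $\Delta_2$ is the $L^2$ loss for the density, up to a constant. The loss $\Delta_1$ dominates $\Delta_\infty$, and BR's proof proceeds through this norm.

**Theorem 3.** *(a) For each $p\in(0,1)$ there are a tuning of the estimator, depending on $\mathbf A$, $B$, $p$ and the $\beta_j$, and a constant $C$ such that, for large $N$ and $r=1,2$,*
$$\sup_{\mathcal F}\Pr\big(\Delta_r>CN^{-(\beta_k-1/r)/D}\big)\le p.$$

*(b) Let $B$ and $C_*$ be large enough and $c_*$ small enough, given $\mathbf A$ and the $\beta_j$. There is $c>0$ such that, for large $N$, every estimator satisfies*
$$\sup_{\mathcal F}\Pr\big(\Delta_r\ge cN^{-(\beta_k-1/r)/D}\big)\ge\tfrac14\quad(r=1,2),$$
$$\sup_{\mathcal F}\Pr\big(\Delta_\infty\ge cN^{-(\beta_k-1)/(D-1)}\big)\ge\tfrac14.$$
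*This remains true if the distributions of the other factors are revealed, and if all factors are symmetric with finite variances.*

The minimax $L^2$ rate is therefore $N^{-(\beta_k-1/2)/D}$, with no logarithmic factor. For the uniform norm we only place the exponent between $(\beta_k-1)/D$ and $(\beta_k-1)/(D-1)$.

In Example 1 with a common error exponent $\beta_U$, we have $D=2\beta_X+4\beta_U-1$. For identically distributed errors, with no zeros, $2p$ moments and further regularity, Comte and Kappus (2015) attain the denominator $2(1+1/p)\beta_X+2\beta_U+1$. For large $p$ this is smaller than $D$. Theorem 3 shows that no estimator keeps their rate over $\mathcal F$.

## 6 Conclusion

With known loadings and bounded densities, polynomial rates in generalized deconvolution require neither moments nor zero-free c.f.'s. For a target with some smoothness, a polynomial lower bound at most frequencies suffices. Over the ordinary smooth classes of Section 5.3, the optimal $L^2$ rate is determined by the best projection that separates the target from every other remaining factor. The exact uniform rate and the largest tolerable fraction of zeros remain open. Our constants are conservative, and we make no claim about finite-sample performance.

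# APPENDIX

## A Proof of Lemma 1

(a) The matrix $G^{(n)}$ is the Gram matrix of the tensors $\mathbf u_j^{\otimes n}$. It is nonsingular if and only if, for each $j$, some form of degree $n$ vanishes at every $\mathbf u_i$, $i\ne j$, but not at $\mathbf u_j$. Multiplying by $\mathbf u_j\cdot\mathbf t$ shows that this property passes from $n$ to $n+1$. For $V=\mathbb R^L$ it holds at $n=2$, by Assumption 2.

In general, extend $\mathbf u_j$ to a basis chosen among the $\mathbf u_i$. One linear form vanishes at the other $d-1$ basis vectors and not at $\mathbf u_j$. Each of the remaining $J-d$ vectors is annihilated by a further linear form that is nonzero at $\mathbf u_j$. The product has degree $J-d+1$, so $m\le J-d$.

Now expand functions $h_j\in L^2(\mathbb R,\nu)$ in the orthonormal Hermite polynomials $H_n$ of $\nu$, and let $\mathbf a_n\in\mathbb C^J$ collect the coefficients of degree $n$. Mehler's identity reads $\mathbb E\,H_n(\mathbf u_i\cdot\mathbf t)H_{n'}(\mathbf u_j\cdot\mathbf t)=\mathbf 1\{n=n'\}(\mathbf u_i\cdot\mathbf u_j)^n$. With $\mathcal Sh=\sum_jh_j(\mathbf u_j\cdot\mathbf t)$, it gives
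$$\mathbb E|\mathcal Sh|^2=\sum_{n\ge0}\mathbf a_n^*G^{(n)}\mathbf a_n.$$
So the kernel of $\mathcal S$ consists of polynomials of degree at most $m$, and equals $\mathcal P$. Moreover,
$$\mathbb E|\mathcal Sh|^2\ge\lambda\|h\|^2\quad\text{if }h\perp\mathcal P\text{ in }\textstyle\bigoplus_jL^2(\mathbb R,\nu).\tag{A1}$$

(b) Given $\mathbf u_j\cdot\mathbf t=\tau$, the variable $\mathbf u_i\cdot\mathbf t$ is normal. Its mean is at most $\rho T^+\le(1-\eta)T$ in absolute value. Its variance lies between $2\eta(T/M)^2$ and $(T/M)^2$, so its density is at most $M/(2T\sqrt\eta)$. By Chebyshev's inequality, it falls outside $E_i$ with probability at most
$$(\eta M)^{-2}+2\delta_1M/\sqrt\eta=\theta/K.$$
This gives the bound on $w_j$, and the density bound then gives the moment inequality. The last claim follows because the density of $\nu$ on $[-T,T]$ lies between $c/T$ and $C/T$.

(c) Apply $\langle\cdot\rangle_{j,\tau}$ to $\mathcal SP=0$ to get $\mathcal KP=-P$. Since $|E_j|\ge T$, Markov's inequality gives $|P_j|\le C\|P\|_H$ on a subset of $[-T,T]$ of measure $T/2$. By the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1), the maximum on $[-T,T]$ of a polynomial of degree at most $m$ is at most $C_m$ times its supremum on such a subset. The coefficients of $y\mapsto P_j(Ty)$ are therefore at most $C\|P\|_H$, and the growth bound follows.

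(d) Let $h\perp\mathcal P$ in $H$. Its extension by zero is orthogonal to $\mathcal P$ in $\bigoplus_jL^2(\mathbb R,\nu)$, so (A1) applies. Let $E=\{\mathbf u_j\cdot\mathbf t\in E_j\text{ for all }j\}$. By (b), $\mathbb E|h_j(\mathbf u_j\cdot\mathbf t)|^2\mathbf 1_{E^c}\le\theta\|h_j\|_{L^2(\nu)}^2$. Hence
$$\big(\mathbb E|\mathcal Sh|^2\mathbf 1_E\big)^{1/2}\ge\big(\sqrt\lambda-\sqrt{K\theta}\big)\|h\|_H=\tfrac12\sqrt\lambda\,\|h\|_H.$$
On the other hand,
$$\mathbb E|\mathcal Sh|^2\mathbf 1_E=\sum_j\int_{E_j}w_j\,(h+\mathcal Kh)_j\,\overline{h_j}\,d\nu\le\|(I+\mathcal K)h\|_H\,\|h\|_H.$$
Thus $I+\mathcal K$ is bounded below by $\lambda/4$ on $\mathcal P^\perp$. It vanishes on $\mathcal P$ by (c). Both claims follow. ∎

## B Proof of Lemma 2

We use the following fact. If a random function $\xi$ satisfies $(\mathbb E|\xi(\tau)|^x)^{1/x}\le a$ for all $|\tau|\le T$, with $x\ge K$, then
$$\Pr(\|\xi\|_{K,T}>ea)\le e^{-x}.\tag{B1}$$
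Indeed $\|\xi\|_{K,T}\le\|\xi\|_{x,T}$, and Fubini's theorem and Markov's inequality apply.

(i) *Starting values.* Let $V=\mathbb R^L$. On the polytope of Section 4.1, $|\varphi_{\mathbf Y^V}-1|\le1/2$. The polytope contains $\tau\mathbf u_j$ for $|\tau|\le T_*$, so $\varphi_j^V$ has a continuous logarithm $\kappa_j$ on that interval, with $\kappa_j(0)=0$. By continuity, the principal logarithm of $\varphi_{\mathbf Y^V}$ equals $\sum_j\kappa_j(\mathbf u_j\cdot\mathbf t)$ on the polytope. The logarithm is 2-Lipschitz on the disc, so
$$Z=(I+\mathcal K)\kappa+z,\qquad|z_j(\tau)|\le2\langle|\widehat\varphi_{\mathbf Y^V}-\varphi_{\mathbf Y^V}|\rangle_{j,\tau}.$$
Let $P=\Pi\kappa$. By Lemma 1, at every $|\tau|\le T_*$,
$$U=\kappa-P+z-\mathcal K\mathcal Rz,\qquad|(\mathcal K\mathcal Rz)_j(\tau)|\le C\|z\|_H.$$

Each $P_j$ is affine. Let $p_j$ be the imaginary part of its slope, so that $\sum_jp_j\mathbf u_j=0$. The map that takes $U_j$ to $\widehat\kappa_j$ is additive, fixes $\kappa_j$, and sends $P_j$ to $\mathrm ip_j\tau$. The function $\kappa_j-\mathrm ip_j\tau$ is the log c.f. of $X_j^V-p_j$. We therefore take $c_j=p_j/b_j$, which satisfies $\mathbf{Ac}=0$.

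By Hoeffding's inequality, $(\mathbb E|\widehat\varphi_{\mathbf Y^V}(\mathbf t)-\varphi_{\mathbf Y^V}(\mathbf t)|^x)^{1/x}\le C\sqrt{x/n_0}$ for each $\mathbf t$. By Minkowski's inequality the same bound holds for $z_j(\tau)$ and $\|z\|_H$, hence for the error of $\widehat\kappa_j(\tau)$.

Truncating the real part does not increase this error. The exponential is 1-Lipschitz on the left half-plane, and errors in a product of numbers of modulus at most one at most add up. So the bound also holds for each $\psi_j(\tau)-\varphi_j^V(\tau)$. Since $v_0\ge n_0^{-1/2}$, (B1) gives the claim.

(ii) *Later stages.* Condition on the earlier blocks. The variable $\zeta_{j,\ell}(\tau)\prod_{i\ne j}q_{i,\ell-1}$ is a centered mean of $n_\ell$ independent copies of
$$W=e^{\mathrm i\tau\mathbf u_j\cdot\mathbf Y^V}\int_{V\cap\mathbf u_j^\perp}e^{\mathrm i\mathbf t'\cdot\mathbf Y'}a(\mathbf t')\,d\mathbf t'.$$
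Here $\mathbf Y'$ is the projection of $\mathbf Y^V$ on $V\cap\mathbf u_j^\perp$. By Lemma 1(b), $|a|$ is at most twice the normal density with covariance $(T_{\ell-1}/M)^2I$. Hence $|W|\le2$ and $\int|a|^2\le CT_\ell^{1-d}$.

Some $d-1$ of the projected $\mathbf u_i$ form a basis of $V\cap\mathbf u_j^\perp$, so $\mathbf Y'$ has a density bounded by $C_B$. Plancherel's identity gives $\mathbb E|W|^2\le C_BT_\ell^{1-d}$. For $d=1$ this bound is trivial.

The moment form of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorems 2.3 and 2.10) bounds the $L^x$ norm of the centered mean by
$$C\Big(\sqrt{x\,\mathbb E|W|^2/n_\ell}+x/n_\ell\Big)\le C_Bxv_\ell.$$
Apply (B1). ∎

## C Proof of Lemma 3

Fix $V$ in steps (i)–(iv).

(i) *One step.* Consider an accepted stage, with radius $T$ and thresholds $q_j$. Let $\Phi_j$ be any functions with $\prod_j\Phi_j(\mathbf u_j\cdot\mathbf t)=\varphi_{\mathbf Y^V}(\mathbf t)$, and put $h_j=(\Phi_j/\psi_j-1)\mathbf 1_{E_j}$. Let $\zeta_j$ be the sampling error in $F_j$. Suppose that
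$$\|h_j\|_{K,T}\le\epsilon,\qquad\|\zeta_j\|_{K,T^+}\le\sigma q_j\qquad\text{for all }j,$$
where $\epsilon$ and $\sigma$ are below a small constant. We claim that, with $P=\Pi h$ and a constant $C_1\ge1$, on $[-T^+,T^+]$,
$$\psi_j^+=\Phi_je^{-P_j}(1+a_j)+\xi_j,\qquad|a_j|\le C_1(\epsilon^2+\sigma),\qquad|\xi_j|\le2|\zeta_j|,\tag{C1}$$
and that $\sup_{|\tau|\le S}|P_j|\le C_1(S/T)^m\epsilon$ for $S\ge T$.

The last claim is Lemma 1(c). For (C1), write
$$F_j=\Phi_j\Big\langle\prod_{i\ne j}\big(1+h_i(\mathbf u_i\cdot\mathbf t)\big)\Big\rangle_{j,\tau}+\zeta_j=\Phi_j\big(1+(\mathcal Kh)_j+R_j\big)+\zeta_j.$$
The term $R_j$ collects products of between $2$ and $K-1$ of the $h_i$. By Hölder's inequality and Lemma 1(b), $|R_j|\le C\epsilon^2$ and $|(\mathcal Kh)_j|\le C\epsilon$ throughout $[-T^+,T^+]$. On $E_j$,
$$F_j/\psi_j-1=(h+\mathcal Kh)_j+\Big[R_j+h_j\big((\mathcal Kh)_j+R_j\big)+\zeta_j/\psi_j\Big].$$
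The bracket has norm at most $C(\epsilon^2+\sigma)$ in $H$. By Lemma 1(d), $\|\widehat h-h+P\|_H\le C(\epsilon^2+\sigma)$. By Lemma 1(b) and (c), it follows that
$$\mathcal K\widehat h=\mathcal Kh+P+O(\epsilon^2+\sigma)$$
uniformly on $[-T^+,T^+]$. Therefore
$$\big(1+(\mathcal Kh)_j+R_j\big)\big(1-(\mathcal K\widehat h)_j\big)=1-P_j+O(\epsilon^2+\sigma)=e^{-P_j}\big(1+O(\epsilon^2+\sigma)\big).$$
Finally put $\xi_j=\zeta_j(1-(\mathcal K\widehat h)_j)$, and note that $|(\mathcal K\widehat h)_j|\le1$. This proves (C1).

(ii) *Induction.* Say that stage $\ell$ is *reached* if all earlier stages are accepted. We show that, for small enough $c_0$, at any reached stage there is $Q\in\mathcal P$ such that, on $[-T_\ell,T_\ell]$,
$$\psi_j=\varphi_j^Ve^{Q_j}(1+a_j)+\xi_j,\qquad|a_j|\le\frac{2C_1s_\ell}{\prod_iq_{i,\ell-1}},\qquad\|\xi_j\|_{K,T_\ell}\le\frac{2s_\ell}{\prod_{i\ne j}q_{i,\ell-1}},\tag{C2}$$
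and
$$\sup_{|\tau|\le S}|Q_j|\le8C_1^2\sum_{l<\ell}(S/T_l)^m\sigma_l\qquad(S\ge T_\ell).\tag{C3}$$

At stage 0 this follows from (5), with $Q=0$ and $a=0$. Suppose that it holds at an accepted stage $\ell$. The thresholds are nonincreasing, so
$$|a_j|\le2C_1\sigma_\ell\le\tfrac12,\qquad\|\xi_j\|_{K,T_\ell}\le2\sigma_\ell q_{j,\ell}.\tag{C4}$$
Take $\Phi_j=\varphi_j^Ve^{Q_j}$, which is allowed in (i) because $Q\in\mathcal P$. On $E_j$ we have $h_j=-(a_j+\xi_j/\psi_j)/(1+a_j)$. So (i) applies with
$$\epsilon=8C_1\sigma_\ell,\qquad\sigma=\frac{s_{\ell+1}}{\prod_iq_{i,\ell}}\in[4^{-L}\sigma_\ell,\,4^L\sigma_\ell].$$
Since $\sigma_\ell\le c_0$, both are small, and $\epsilon^2\le\sigma$ if $64C_1^24^Lc_0\le1$. Then (C1) gives (C2) and (C3) at stage $\ell+1$, with $Q-P$ in place of $Q$.

At a reached stage $\ell\ge1$, (C2) and (C3) give $|a_j|+|Q_j|\le C\widehat e_{\ell-1}\le Cc_0$. Decreasing $c_0$ if necessary, we have at every reached stage
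$$\tfrac12\le|e^{Q_j}(1+a_j)|\le2.\tag{C5}$$
We also require $2(4c_0)^K\le\delta_1$. This fixes $c_0$.

(iii) *The error on an accepted band.* By (C2)–(C4),
$$|\psi_k-\varphi_k|\le C\widehat e_\ell|\varphi_k|+|\xi_k|,\qquad\int_{\mathcal B_\ell}|\xi_k|^r\le CT_\ell\,\sigma_\ell^r\,q_{k,\ell}^r.$$
The set where $|\psi_k|<q_{k,\ell}$ has measure at most $4\delta_1T_\ell$. By Markov's inequality, the set where $|\xi_k|>q_{k,\ell}/2$ has measure at most $2T_\ell(4c_0)^K\le\delta_1T_\ell$. Outside these two sets, (C5) gives $|\varphi_k|\ge q_{k,\ell}/4$.

Since $|\mathcal B_\ell|\ge\eta T_\ell\ge10\delta_1T_\ell$, we get $T_\ell q_{k,\ell}^r\le C\int_{\mathcal B_\ell}|\varphi_k|^r$. Hence
$$\int_{\mathcal B_\ell}|\psi_k-\varphi_k|^r\le C\,\widehat e_\ell^{\,r}\int_{\mathcal B_\ell}|\varphi_k|^r.\tag{C6}$$

(iv) *The recursion does not stop early.* Let $g_j^V(T)$ be the product of the $g_i(b_iT)$ over the factors grouped into $X_j^V$. It is a $\delta_1$-floor for $\varphi_j^V$, and $\prod_jg_j^V=\Gamma_V$. Choose $c_1>0$ with $4^Kc_1\le c_0$ and $(2\cdot4^{K+1}c_1)^K\le\delta_1$.

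We claim that if $e_{V,\ell}\le c_1$, then stage $\ell$ is accepted, $q_{j,\ell}\ge g_j^V(T_\ell)/4$ for all $j$, and $\widehat e_\ell\le4^Ke_{V,\ell}$.

Since $e_{V,\ell}$ is nondecreasing in $\ell$, we may assume the claim at all earlier stages. Then stage $\ell$ is reached and $q_{i,\ell-1}\ge g_i^V(T_\ell)/4$. So (C2) gives
$$\|\xi_j\|_{K,T_\ell}\le2\cdot4^Kc_1\,g_j^V(T_\ell).$$
Thus $|\xi_j|>g_j^V(T_\ell)/4$ on at most a fraction $\delta_1$ of $[-T_\ell,T_\ell]$. Also $|\varphi_j^V|<g_j^V(T_\ell)$ on at most a fraction $\delta_1$. Elsewhere (C5) gives $|\psi_j|\ge g_j^V(T_\ell)/4$. This proves the bound on $q_{j,\ell}$, and then $\widehat e_\ell\le4^Ke_{V,\ell}\le c_0$.

(v) If $\min_Ve_{V,\ell}\le c_1$, the subspace selected on $\mathcal B_\ell$ has $\widehat e_\ell\le4^K\min_Ve_{V,\ell}$, and (C6) gives the lemma. Otherwise the minimum in the lemma is at least $c_1$. In that case either $\widehat\varphi_k=0$ on $\mathcal B_\ell$, or (C6) holds with $\widehat e_\ell\le c_0$, and both are enough. ∎

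## D Proofs of Theorems 1 and 2 and of the corollaries

**Theorems 1 and 2.** Apply Lemma 2 with $x=3\ln N$. There are $O(\ln N)$ inequalities in (5), so for $N\ge N_0(\mathbf A,B)$ they all hold with probability at least $1-N^{-2}$. The tuning (4) satisfies the ratio condition of Lemma 3, and
$$s_l\le C(\ln N)^3N^{-1/2}\big(T_l^{-(d-1)/2}+N^{-1/2}\big).$$
The sum defining $e_{V,\ell}$ has $O(\ln N)$ terms, so $e_{V,\ell}\le Ce_V(T_\ell)$.

The function $e_V$ is nondecreasing, and $T_\ell\le T_0+(1+\eta)|\tau|$ on $\mathcal B_\ell$. Beyond $T_{\bar\ell}$ we have $\widehat\varphi_k=0$ and $\omega_N=1$. Summing Lemma 3 over the bands proves Theorem 1. Fourier inversion and Plancherel's identity give Theorem 2. ∎

By the Borel–Cantelli lemma, these bounds hold almost surely for all large $N$.

**Corollary 1.** Let $g_j(T)$ be the largest $q\le1$ such that $|\{\tau\in[0,S]:|\varphi_j|<q\}|\le\delta S$ for all $S\le T$. This is a floor. It is positive, because $|\varphi_j|\ge1/2$ near zero and $|\{\tau\in[0,T]:|\varphi_j|<q\}|\to0$ as $q\to0$. So $\omega_N\to0$ pointwise. Since $f_k$ is bounded, $\varphi_k\in L^2$, and dominated convergence applies. ∎

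**Corollary 2.** Let $V$ attain (1). There are at least $J\ge d$ active factors, all with $\beta_j\ge1$, and $m\le J-d$. Hence
$$D/2\ge m+(d+1)/2,\qquad D/2\ge\beta_k.\tag{D1}$$
Put $\bar T=\varepsilon_N^{-2/D}$. For $T_0\le T\le\bar T$ we have $T\le N$ and $T^{d-1}\le N$, so $e_V(T)\le C\varepsilon_NT^{D/2}$. Therefore
$$\omega_N(\tau)\le C\min\{1,\varepsilon_N(1+|\tau|)^{D/2}\}.\tag{D2}$$
Splitting the integral at $\bar T$ gives $\int\omega_N^r|\varphi_k|^r\le C\bar T^{1-r\alpha}$ whenever $1/r<\alpha\le D/2$. ∎

**Corollary 3.** Under BR's moment condition, their Lemma 1 shows that the means of $e^{\mathrm i\mathbf t\cdot\mathbf Y}$, $Y_le^{\mathrm i\mathbf t\cdot\mathbf Y}$ and $Y_lY_{l'}e^{\mathrm i\mathbf t\cdot\mathbf Y}$ over $n$ observations have error $O(\ln n/\sqrt n)$ almost surely, uniformly on the unit ball.

Their estimator of $\ln\varphi_j$ is a double integral, along $\mathbf A_j/|\mathbf A_j|^2$, of a rational function of these means. Its denominators are powers of the empirical c.f. By Assumption 3 it has the same accuracy on $|\tau|\le|\mathbf A_j|$, which covers the starting range. So the first inequality in (5) holds for large $N$, with no shift. Part (ii) of Appendix B and Lemma 3 hold for any starting values, so the bound of Theorem 2 holds almost surely for large $N$.

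Take $g_j(T)=\min_{[0,T]}|\varphi_j|$ and $V=\mathbb R^L$. Then $\Gamma_V(T)\ge c(1+T)^{-\beta}$. Integrability gives $g_j(T)\le C/T$, so $\beta\ge\alpha+K-1$. Thus $D'=2\beta-L+1$ satisfies $D'/2\ge\alpha>1\ge m$ and $D'\ge L+1$. The proof of Corollary 2 applies with $D'$ in place of $D$. ∎

**Corollary 4.** After a translation and a reflection, $X_j\ge0$ and $a_j=0$. Then $\varphi_j$ extends to an analytic function on the upper half-plane, continuous up to the boundary and bounded by one. The log-modulus of such a function is at most the Poisson integral of its boundary values (Garnett, 1981, Chapter II). At the point $\mathrm iT$ this gives
$$\ln\mathbb Ee^{-TX_j}\le\frac1\pi\int\frac{T\ln|\varphi_j(\tau)|}{T^2+\tau^2}\,d\tau\le\frac1{\pi T}\int_0^T\ln|\varphi_j(\tau)|\,d\tau.$$
By Markov's inequality, $(\mathbb Ee^{-TX_j})^{\pi/\delta}$ is a floor. Also
$$\mathbb Ee^{-TX_j}\ge e^{-1}\Pr\big(X_j\le(1+T)^{-1}\big)\ge c(1+T)^{-p_j}.$$
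Bounded densities force $p_j\ge1$, so (D2) holds. Conclude with $\min\{1,y\}\le y^a$ for $a=\min\{1,2\gamma/D\}$. ∎

## E Proof of Theorem 3

**Upper bound.** Use only a subspace $V$ that attains (1). Let $\bar\ell$ be the last index with $T_{\bar\ell}\le N^{1/D}$, and put $y_\ell=T_\ell/T_{\bar\ell}$. Take
$$n_\ell=\big\lfloor\big(1-(1+\eta)^{-1/4}\big)Ny_\ell^{1/4}\big\rfloor,\qquad x_\ell=x+\bar\ell-\ell,\qquad s_\ell=C_Bx_\ell v_\ell,$$
where $x\ge K$ and $2Ke^{-x}\le p$. The block sizes sum to at most $N$. By Lemma 2, (5) fails with probability at most $K\sum_\ell e^{-x_\ell}\le p$.

For large $N$ the ratio condition of Lemma 3 holds. Also $n_\ell\ge cN^{1-1/(4D)}\ge T_\ell^{d-1}$, because $D\ge d+1$. Since $x_\ell\le Cy_\ell^{-1/8}$,
$$s_\ell/\Gamma_V(T_\ell)\le Cx_\ell\,y_\ell^{-1/8}N^{-1/2}T_\ell^{D/2}\le Cy_\ell^{D/2-1/4}.$$
By (D1), $D/2-1/4>m$, so $e_{V,\ell}\le Cy_\ell^{D/2-1/4}$. Lemma 3 and the bound on the tail of $\varphi_k$ now give
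$$\int|\widehat\varphi_k-\varphi_k|^r\le CT_{\bar\ell}^{1-r\beta_k}\Big(1+\sum_\ell y_\ell^{\,1+r(D/2-\beta_k-1/4)}\Big).$$
The exponent of $y_\ell$ is at least $1/2$, so the sum is bounded. This proves (a).

**Lower bound.** We perturb a heavy-tailed density, as in Fan (1991), and use Assouad's method (Tsybakov, 2009, Chapter 2). The c.f.'s of the other factors are given gaps that remove the information near every inadmissible subspace. All constants are independent of the large parameter $T$.

(i) *Construction.* For $j\ne k$, let $\mathcal C_j$ be the set of values $|z|$, $z\ne0$, such that $\mathbf A_j-z\mathbf A_k$ lies in some span of columns that does not contain $\mathbf A_k$. Each span gives at most one $z$, so $\mathcal C_j$ is finite. Put $\mathcal C_k=\emptyset$.

Let $\chi$ and $\chi_0$ be smooth even functions with values in $[0,1]$. The function $\chi$ is zero on $[-1/2,1/2]$ and one outside $[-1,1]$. The function $\chi_0$ is one on $[-3,3]$ and zero outside $[-4,4]$. For a small $\gamma>0$, define
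$$\Omega_j(\tau)=\chi(\tau)|\tau|^{-\beta_j}\prod_{z\in\mathcal C_j}\Big[1-\chi_0\Big(\frac{|\tau|-zT}{\gamma zT}\Big)\Big].$$
Thus $\Omega_j$ vanishes on the *gaps* $\big||\tau|-zT\big|\le3\gamma zT$. Fix $\gamma<1/8$ so that $8\gamma\,\#\mathcal C_j/(1-4\gamma)\le\delta$ for all $j$. Then the product differs from one on at most a fraction $\delta$ of any interval $[0,S]$.

Let $\mu$ be the density proportional to $(1+x^2/a^2)^{-2}$. Its c.f. is $\varphi_\mu(\tau)=(1+a|\tau|)e^{-a|\tau|}$. Consider
$$\varphi_j(\tau)=\varphi_\mu(\tau)e^{-a^2\tau^2/2}+b\,\Omega_j(\tau)+b\,W(\tau)\mathbf 1\{j=k\}.\tag{E1}$$
Here $W\ge0$ is even and smooth, is supported in $T\le|\tau|\le(1+\gamma)T$, and has derivatives of orders $0,\dots,2L$ bounded by $CT^{-\beta_k}$.

The derivatives of $\Omega_j$ of these orders are bounded by $C(1+|\tau|)^{-\beta_j}$. Since $\beta_j>1$ and $2L\ge4$, the inverse Fourier transforms of $\Omega_j$ and $W$ are $O((1+x^2)^{-2})$. They integrate to zero. The density $f^0=\mu*\mathcal N(0,a^2)$ is of exact order $(1+x^2)^{-2}$.

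Choose $a$ small, and then $b$ small. Then Assumption 3 holds, and each $\varphi_j$ is the c.f. of a symmetric density between $f^0/2$ and $3f^0/2$. All terms of (E1) are nonnegative, so $c(1+S)^{-\beta_j}$ is a floor. These distributions have finite variances, and belong to $\mathcal F$ under the conditions of (b). Only the law of $X_k$ depends on $W$.

(ii) *An integral bound.* Let $\mathcal J\subset[T,(1+\gamma)T]$ be an interval. Let $\mathcal T$ be the set of $\mathbf t\in\mathbb R^L$ such that $|\mathbf A_k\cdot\mathbf t|\in\mathcal J$ and no $\mathbf A_j\cdot\mathbf t$ lies in a gap of $\Omega_j$. We claim that
$$\int_{\mathcal T}\prod_{j\ne k}(1+|\mathbf A_j\cdot\mathbf t|)^{-2\beta_j}\,d\mathbf t\le C|\mathcal J|\,T^{2\beta_k-D}.\tag{E2}$$

Partition $\mathcal T$ according to the set $F=\{j:|\mathbf A_j\cdot\mathbf t|\le\gamma'T\}$, and let $V$ be the orthogonal complement of the columns in $F$. Any fixed vector $\mathbf v\in V^\perp$ satisfies $|\mathbf v\cdot\mathbf t|\le C\gamma'T$. Only finitely many such vectors occur below, so a small enough $\gamma'>0$ has two consequences on a nonempty cell.

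First, $\mathbf A_k\notin V^\perp$, since $|\mathbf A_k\cdot\mathbf t|\ge T$. Second, there are no $j\ne k$ and $z\ne0$ with $\mathbf A_j-z\mathbf A_k\in V^\perp$. Otherwise $|z|\in\mathcal C_j$ and $|\mathbf A_j\cdot\mathbf t-z\mathbf A_k\cdot\mathbf t|\le\gamma|z|T$, which would put $\mathbf A_j\cdot\mathbf t$ in a gap. So $V$ is admissible.

Choose a basis of $\mathbb R^L$ made of $L-d$ columns in $F$, the column $\mathbf A_k$, and $d-1$ other active columns. Integrate in the coordinates $\mathbf A_j\cdot\mathbf t$ of this basis. The coordinates in $F$ contribute $O(1)$, and coordinate $k$ contributes $2|\mathcal J|$.

Every active $j\ne k$ has $|\mathbf A_j\cdot\mathbf t|>\gamma'T$. It contributes $O(T^{1-2\beta_j})$ if it is in the basis, and $O(T^{-2\beta_j})$ otherwise. The remaining factors are at most one. The total power of $T$ is $d-1-2\sum_{j\ne k,\text{ active}}\beta_j\le2\beta_k-D$, which proves (E2).

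(iii) *The distance between two models.* Take two choices of $W$ whose difference $W'$ is supported in $|\tau|\in\mathcal J$. For $S\subset\{1,\dots,K\}\setminus\{k\}$, put
$$\Psi_S(\mathbf t)=W'(\mathbf A_k\cdot\mathbf t)\prod_{j\in S}e^{-a^2(\mathbf A_j\cdot\mathbf t)^2/2}\prod_{j\notin S,\,j\ne k}b\,\Omega_j(\mathbf A_j\cdot\mathbf t),$$
and let $\check\Psi_S$ be its inverse Fourier transform. Let $X_1^\circ,\dots,X_K^\circ$ be independent with density $\mu$, and let $\mu_S$ be the law of $\sum_{j\in S}\mathbf A_jX_j^\circ$. Expanding the product of the c.f.'s (E1) shows that the two densities of $\mathbf Y$ differ by $b\sum_S\mu_S*\check\Psi_S$.

Let $\Lambda$ be the density of $\mathbf{AX}^\circ$. Since $f_j\ge c\mu$ and $\mu*\mu\le C\mu$, we have $f_{\mathbf Y}\ge c\Lambda\ge c'\mu_S*\Lambda$. Restricting the factors outside a basis of columns to $[-1,1]$ shows that $\Lambda(\mathbf y)\ge c(1+|\mathbf y|^2)^{-2L}$. By the Cauchy–Schwarz inequality,
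$$(\mu_S*\check\Psi_S)^2\le\big(\mu_S*(\check\Psi_S^2/\Lambda)\big)\,(\mu_S*\Lambda).$$
With Plancherel's identity, this gives
$$\int\frac{(\mu_S*\check\Psi_S)^2}{f_{\mathbf Y}}\le C\int\frac{\check\Psi_S^2}\Lambda\le C\sum_{|\mathbf n|\le2L}\int|\partial^{\mathbf n}\Psi_S|^2.$$

Each derivative on the right is supported in $|\mathbf A_k\cdot\mathbf t|\in\mathcal J$, and is bounded by $CT^{-\beta_k}\prod_{j\ne k}(1+|\mathbf A_j\cdot\mathbf t|)^{-\beta_j}$. If some $\mathbf A_j\cdot\mathbf t$ lies in a gap, the derivative is zero when $j\notin S$, and carries an extra factor $e^{-cT^2}$ when $j\in S$. Integrating in a basis of columns that contains $\mathbf A_k$, the gaps contribute $O(|\mathcal J|e^{-cT^2})$. By (E2), the chi-square divergence between the two laws of $\mathbf Y$ is therefore at most
$$Cb^2|\mathcal J|\,T^{-D},$$
with $C$ independent of $b\le1$. By Pinsker's inequality, if $N|\mathcal J|T^{-D}\le1$ and $b$ is small, the two laws of the sample are within $1/10$ in total variation.

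(iv) *Conclusion.* Fix a smooth $w\ge0$, not identically zero, with support in $(0,1)$.

For $\Delta_1$ and $\Delta_2$, take $T=N^{1/D}$ and
$$W(\tau)=T^{-\beta_k}\sum_{l=0}^{\lfloor\gamma T\rfloor-1}\iota_l\,w(|\tau|-T-l),$$
where the $\iota_l\in\{0,1\}$ are independent and uniform. Given an estimator, guess $\iota_l$ by the candidate for $\varphi_k$ that is nearer to $|\widehat\varphi_k|$ in $L^r$ on the support of the $l$th term.

By (iii) with $|\mathcal J|=1$, each guess is wrong with probability at least $0.45$. So at least a quarter of the guesses are wrong with probability at least $(0.45-0.25)/0.75>1/4$. Since $\varphi_k\ge0$, we have $\big\||\widehat\varphi_k|-\varphi_k\big\|_r\le\Delta_r$, and each wrong guess contributes at least $cT^{-r\beta_k}$ to the $r$th power of the left-hand side. On that event $\Delta_r\ge cT^{1/r-\beta_k}$.

For $\Delta_\infty$, take $T=N^{1/(D-1)}$, and compare $W=0$ with $W(\tau)=T^{-\beta_k}w\big((|\tau|-T)/(\gamma T)\big)$. Step (iii) applies with $|\mathcal J|=\gamma T$. In both models $\sup f_k=\frac1{2\pi}\int\varphi_k$, and these two values differ by at least $cT^{1-\beta_k}$. Since $|\sup\widehat f_k-\sup f_k|\le\Delta_\infty$, in one of the models $\Delta_\infty$ is at least half this difference with probability at least $0.45$. ∎
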